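# Telling Ignorance from Misalignment in Algorithm-Assisted Decisions

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal shows a calibrated prediction of a binary state to a Bayesian agent and lets him decide. The agent has a conditionally independent private signal, and his cutoff for acting is drawn independently for each case. Both distributions are unknown. We ask whether his choice frequencies, observed in each state at every prediction, separate what he knows from what he wants. There are three main findings. (1) Both distributions are identified if one tail of either his log-likelihood ratio or his log-odds cutoff is lighter than every Gaussian tail. This covers every finite signal, with any distribution of cutoffs. (2) The Gaussian boundary is sharp. When the lightest tail has Gaussian variance $v$, the worst-case ambiguity in the signal's log-Hellinger transform is $\exp(-(2\pi^2+o(1))/v)$ as $v\to0$. (3) Without tail restrictions, an almost uninformed agent and an almost perfectly informed one can behave identically, although two agents with strictly Blackwell-ranked signals never do. If the agent may also misweight his signal against the prediction, the weight is locally identified for informative finite signals, but not in the Gaussian model.

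## 1 Introduction

A person who decides with the help of an algorithm can disappoint his employer for two reasons. He may know little beyond what the algorithm tells him, or he may know a great deal and apply the wrong standard. The first problem calls for better information, and the second for guidelines or incentives.

Consider a caseworker who sees a risk score and decides whether to open an investigation. His standard of evidence moves with his workload and his mood, neither of which is recorded. Among cases with the same score and the same eventual outcome, he investigates some and dismisses others. This variation could come from his private evidence or from his shifting standard. Can the agency tell which, without assuming a functional form for either?

We study this question in the delegation model of Xu (2024). That paper takes the agent's signal and cutoff as known. It leaves to future work the separation of bias from information, and of preference bias from updating bias. The first task is easy if the cutoff is known to be constant. We let the cutoff vary from case to case, so that there are two unknown distributions to recover.

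Formally, the agent acts when the sum of two independent terms, his log-likelihood ratio and his bias, exceeds a level set by the prediction. Varying the prediction reveals the law of this sum in each state. A sum does not ordinarily determine its summands. Here, however, a change of state leaves one summand alone and changes the other in the way prescribed by Bayes' rule.

Proposition 3 shows that the remaining ambiguity is a periodic factor in the signal's Laplace transform. Proposition 6, our main result, bounds this factor by the lightest of the four tails, and eliminates it when that tail is lighter than every Gaussian. Proposition 10 shows that both the boundary and the exponent are sharp. Beyond the boundary the answer is delicate. An agent with a Gaussian signal and a logistic bias is identified exactly when the logistic scale is below 2 (Corollary 12). Any two bounded signals can be made indistinguishable by rare additional evidence and suitable biases (Proposition 13). Proposition 14 treats updating bias.

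The paper connects two literatures. The first infers information and preferences from choices. Lu (2016) recovers private information from random choice when tastes are fixed. Iaryczower and Shum (2012) and Chan, Gentzkow and Yu (2022) separate skill from preferences using Gaussian signals. Rambachan (2024) develops tests and bounds for prediction mistakes. In psychology, a varying cutoff is called criterion noise, and it has been separated from signal noise in parametric models (Benjamin, Diaz and Wee, 2009). We leave both distributions unrestricted.

The second literature is deconvolution with unknown noise. Kotlarski (1967) uses repeated measurements. The closest work is Gassiat, Le Corff and Lehéricy (2022). They identify a signal with two dependent, jointly observed components, among signals whose Laplace transforms have growth order below two. Like them, we first cancel the noise near the origin of Fourier space. Our data consist of two one-dimensional laws and no joint observation. Our condition concerns a single tail of the true agent and places no restriction on the alternatives.

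Several tools are classical. Removing a periodic factor by convexity goes back to the Bohr–Mollerup theorem. The weight in the proof of Proposition 6 comes from Selberg's (1946) zero-counting lemma. Proposition 10 uses Stieltjes's perturbation of the lognormal law (see Heyde, 1963).

## 2 Problem Setting

There is a principal (she), an agent (he), and a state $\Theta\in\{0,1\}$. A public prediction gives both players the interim posterior $\mu\in(0,1)$ that $\Theta=1$. The agent then sees a private signal and chooses action 0 or 1.

### 2.1 Signals and Informativeness

We describe the private signal by its log-likelihood ratio $\ell$, which we assume is finite. Its laws in the two states satisfy $dP_1(x)=e^x\,dP_0(x)$, and every probability law $P_0$ with $\int e^x dP_0=1$ arises in this way. A signal is *bounded*, *finite*, *binary* or *Gaussian* if $\ell$ is bounded, finitely valued, two-valued or nondegenerate normal. Its *Hellinger transform* is
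$$M(s)=\int e^{sx}\,dP_0(x),\qquad M(0)=M(1)=1.$$
The values of $M$ on $[0,1]$ determine the signal. In state 1, the characteristic function of $\ell$ is $M(1+it)$.

More generally, the *transform* of a probability law $\nu$ is $L(s)=\int e^{sx}d\nu(x)$, which may be infinite for real $s$. If $L$ is finite on a closed interval, it is continuous on the vertical strip over that interval and holomorphic inside. On that strip it satisfies $|L(\sigma+it)|\le L(\sigma)$.

### 2.2 Preferences and Records

The principal receives $r_{\theta y}$ from action $y$ in state $\theta$, where $r_{00}>r_{01}$ and $r_{11}>r_{10}$. She prefers action 1 at beliefs above a cutoff $\bar\mu_P$. The agent chooses action 1 when his final posterior is at least a random cutoff $\bar\mu_A\in(0,1)$. His *bias* and its transform are
$$B=\operatorname{logit}\bar\mu_P-\operatorname{logit}\bar\mu_A,\qquad R(s)=\mathbb E\,e^{sB}.$$

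**Assumption 1.** The private signal is independent of the prediction given the state. The bias is independent of the state, the prediction and the private signal, taken jointly.

An *agent* is a pair $(M,R)$. By Bayes' rule, he chooses action 1 exactly when
$$\ell+B\ \ge\ \operatorname{logit}\bar\mu_P-\operatorname{logit}\mu. \tag{1}$$

**Definition 1.** The agent's *record* consists of the functions $\pi_\theta(\mu)=\Pr(\text{action }1\mid\Theta=\theta,\mu)$, for $\theta\in\{0,1\}$ and $\mu\in(0,1)$. Agents with the same record are *equivalent*. An agent is *identified* if no other agent is equivalent to him.

By (1), the record amounts to the law of $\ell+B$ in each state. Hence $(M,R)$ and $(\tilde M,\tilde R)$ are equivalent if and only if
$$M(\theta+it)R(it)=\tilde M(\theta+it)\tilde R(it)\qquad\text{for }\theta\in\{0,1\},\ t\in\mathbb R. \tag{2}$$

Put $a_0=(1-\mu)(r_{00}-r_{01})$ and $a_1=\mu(r_{11}-r_{10})$. The *cost of misalignment* is the amount the principal would gain if the agent adopted her cutoff:
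$$C(\mu)=a_0\pi_0(\mu)+a_1(1-\pi_1(\mu))-\mathbb E_0\min(a_0,a_1e^\ell).$$
The record gives the first two terms, but the last requires the signal.

### 2.3 Design Choices

**Independence of the bias.** Some restriction of this kind is necessary. If $B$ could depend on the state, an uninformed agent could reproduce every record.

**Observed outcomes.** It is enough to observe the state after action 1. The frequencies of the two outcomes are then $\mu\pi_1(\mu)$ and $(1-\mu)\pi_0(\mu)$, and $\mu$ is known.

**Range of predictions.** The record is a population object, and it requires some delegation at every prediction. Corollary 8 gives an observable condition under which a limited range suffices.

## 3 Observationally Equivalent Agents

We use a classical continuation principle for positive measures. Appendix A contains a proof.

**Lemma 2.** *Let $L$ be a transform. Suppose $F$ is continuous on $\{0\le\operatorname{Re}s<a,\ |\operatorname{Im}s|<\delta\}$, is holomorphic inside, and satisfies $F(it)=L(it)$ for $|t|<\delta$. Then $L$ is finite and equal to $F$ on $[0,a)$. The same holds after the reflection $s\mapsto-s$.*

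**Proposition 3 (Periodic ambiguity).** *For two signals $M$ and $\tilde M$, the following are equivalent.*

1. *There are biases for which $(M,R)$ and $(\tilde M,\tilde R)$ are equivalent.*
2. *$M(1+it)\tilde M(it)=M(it)\tilde M(1+it)$ for all real $t$ near zero.*
3. *The ratio $\tilde M/M$ on $[0,1]$ extends to a real-analytic function $Q$ of period one.*

*For equivalent agents, $\tilde M=QM$ and $R=Q\tilde R$ on the whole real line, as identities in $(0,\infty]$. The agents coincide if and only if $Q\equiv1$.*

*Proof.* Statement 1 implies statement 2 by (2), since characteristic functions do not vanish near zero. Conversely, suppose statement 2 holds for $|t|<\delta$. The function $\phi(t)=(1-|t|/\delta)_+$ is a characteristic function. So are $R(it)=\tilde M(it)\phi(t)$ and $\tilde R(it)=M(it)\phi(t)$, and they satisfy (2).

For small $\delta$, neither $M$ nor $\tilde M$ vanishes on the rectangle $0\le\operatorname{Re}s\le1$, $|\operatorname{Im}s|<\delta$. Statement 2 says that their ratio takes the same values on the two vertical sides. By Morera's theorem, its periodic extension $Q$ is holomorphic and zero-free on $|\operatorname{Im}s|<\delta$. This gives statement 3. Conversely, a periodic real-analytic function extends to a horizontal strip, and the identity theorem gives statement 2.

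Now take equivalent agents. Near zero on the imaginary axis, $\tilde M=QM$ and $R=Q\tilde R$. If $M(a)<\infty$, Lemma 2 with $F=QM$ gives $\tilde M=QM$ between $0$ and $a$. Taking limits gives the identity at $a$. The same argument applies with $1/Q$ and the agents exchanged, and it applies to the biases.

Finally, if $Q\equiv1$ the signals coincide, and (2) gives $M(it)(R(it)-\tilde R(it))=0$. The function $M$ cannot vanish on a segment of the imaginary axis, since it would then extend holomorphically by zero across that segment. Thus $R(it)=\tilde R(it)$ on a dense set of $t$, and hence everywhere. ∎

One might expect a well-informed but erratic agent to look exactly like some less informed but steadier one. In the Blackwell sense this never happens.

**Corollary 4.** *If two agents are equivalent and one signal is at least as Blackwell informative as the other, then the agents coincide.*

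*Proof.* Let $\tilde M$ be the more informative signal, and put
$$D(k)=\mathbb E_0\min(k,e^\ell)-\mathbb E_0\min(k,e^{\tilde\ell}),\qquad k>0.$$
This is a difference of minimal expected losses in a binary decision problem, so $D\ge0$. For $0<s<1$ we have $y^s=s(1-s)\int_0^\infty\min(k,y)k^{s-2}dk$. Therefore
$$M(s)(1-Q(s))=s(1-s)\int_0^\infty D(k)k^{s-2}\,dk.$$
So $Q\le1$ on $[0,1]$, and by periodicity on $\mathbb R$. Since $Q(0)=1$, we get $Q'(0)=0$. Divide by $s$ and let $s\downarrow0$. Fatou's lemma gives $\int D(k)k^{-2}dk=0$. Hence $D\equiv0$ and $Q\equiv1$. ∎

## 4 Identification

**Definition 5.** The agent's *tail variance* is
$$v=\min_{L\in\{M,R\}}\ \min_{\pm}\ \liminf_{s\to+\infty}\frac{2\log L(\pm s)}{s^2}\in[0,\infty].$$

If $\ell$ or $B$ is normal, $v$ is at most its variance. If either is bounded on one side, then $v=0$. More generally, $v=0$ whenever one of the four tail probabilities (with $\ell$ taken in state 0) is $O(e^{-cx^2})$ for every $c$.

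**Proposition 6 (Identification from one tail).** *An agent with $v=0$ is identified. If $0<v<\infty$, every equivalent agent satisfies*
$$\sup_{0\le s\le1}\big|\log\tilde M(s)-\log M(s)\big|\ \le\ \frac{\pi^4}{3v\sinh^2(\pi^2/v)}. \tag{3}$$

The idea is that a zero or pole of $Q$ repeats at unit intervals. It therefore forces a whole row of zeros on a transform. A slowly growing transform cannot have such a row near the real axis.

*Proof.* Choose a tail that attains $v<\infty$, reflecting $s\mapsto-s$ if necessary. Proposition 3 gives transforms $L$ and $\tilde L$, finite on $[0,\infty)$, with $\tilde L=GL$. Here $G(s)$ is one of the four functions $Q(\pm s)^{\pm1}$. The convex function $K=\log L$ satisfies $\liminf_{s\to\infty}2K(s)/s^2=v$. So does $\log\tilde L$, because $\log G$ is bounded on $\mathbb R$.

The ratio $G=\tilde L/L$ is meromorphic and periodic in the right half-plane, so it extends meromorphically to $\mathbb C$. For $\sigma>0$ put
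$$u(\sigma+i\tau)=\log|L(\sigma+i\tau)|-K(\sigma)\le0.$$

*Step 1: an averaged inequality.* Fix $w>v$. Fix $t>0$ such that $L\tilde L$ has no zero of height $t$ in the right half-plane, which excludes only countably many values. For $\epsilon>0$ consider the probability density
$$\varphi_a(\sigma)=\tfrac\epsilon2\sin(\epsilon(\sigma-a)),\qquad a\le\sigma\le a+\pi/\epsilon,$$
extended by zero.

There is an $a>1$ with $\int\varphi_aK''<w$. Otherwise $k(a)=\int\varphi_aK$ has $k''\ge w$ on $(1,\infty)$, so $k(a)\ge wa^2/2-O(a)$. The convex function $K$ is then eventually increasing, and $K(a+\pi/\epsilon)\ge k(a)$ contradicts $v<w$. Moving $a$ slightly, we may assume that $L$ has no zero on the boundary of the rectangle $[a,a+\pi/\epsilon]\times[0,t]$.

Apply Green's formula on this rectangle to $u$ and the harmonic function
$$\omega(\sigma+i\tau)=\varphi_a(\sigma)\,\frac{\sinh(\epsilon(t-\tau))}{\epsilon}.$$
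We have $\Delta u=2\pi\sum_z\delta_z-K''(\sigma)$, where $z$ runs over the zeros of $L$ with multiplicity. On the bottom side $u=0$, and $\partial_\tau u=0$ by conjugate symmetry. On the other three sides $\omega=0$ and its outward derivative is nonpositive. On the top side that derivative equals $-\varphi_a$. Since $u\le0$, we obtain $\iint\omega\,\Delta u\le\int\varphi_a(\sigma)u(\sigma+it)\,d\sigma$. Rearranging, with the sum over zeros in the rectangle,
$$2\pi\sum_z\omega(z)+\int\varphi_a(\sigma)\,|u(\sigma+it)|\,d\sigma\ \le\ w\,\frac{\cosh\epsilon t-1}{\epsilon^2}. \tag{4}$$
The right side tends to $wt^2/2$ as $\epsilon\to0$. The total variation of $\varphi_a$ is $\epsilon$, so
$$\Big|\sum_{n\in\mathbb Z}\varphi_a(x+n)-1\Big|\le\epsilon\qquad\text{for all }a,x. \tag{5}$$

*Step 2: a strip without zeros or poles.* Suppose $G$ has a pole at $x+i\tau_0$ with $\tau_0>0$. Then $L$ vanishes at every point $x+n+i\tau_0$ in the right half-plane. Take $t>\tau_0$ and let $\epsilon\to0$ in (4). By (5),
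$$2\pi(t-\tau_0)\le wt^2/2.$$
Letting $t\to2\tau_0$ and $w\downarrow v$ gives $v\tau_0\ge\pi$. Exchanging $L$ and $\tilde L$ gives the same bound for zeros of $G$.

By conjugate symmetry, $g=\log G$ is therefore holomorphic on $|\operatorname{Im}s|<\pi/v$, which is the whole plane if $v=0$. It is real and periodic on $\mathbb R$. Write $g(s)=\sum_kc_ke^{2\pi iks}$, where $c_{-k}=\bar c_k$.

*Step 3: the Fourier coefficients.* For $t<\pi/v$ let $d(\sigma)=\operatorname{Re}g(\sigma+it)-g(\sigma)$. This periodic function has Fourier coefficients $c_k(\cosh2\pi kt-1)$, so its mean is zero. The inequality $|\tilde L(\sigma+it)|\le\tilde L(\sigma)$ gives $d(\sigma)\le|u(\sigma+it)|$ for $\sigma>0$.

By (4) and (5), letting $\epsilon\to0$ and $w\downarrow v$, we get $\int_0^1d_+\le vt^2/2$. Thus $\int_0^1|d|\le vt^2$, and
$$2|c_k|\sinh^2(\pi kt)\le vt^2.$$
If $v=0$, then $g$ is constant. Hence $Q\equiv1$, and Proposition 3 gives identification. If $v>0$, let $t\uparrow\pi/v$ to obtain
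$$|c_k|\le\frac{\pi^2}{2v\sinh^2(\pi^2k/v)}\qquad(k\ge1). \tag{6}$$
Since $g(0)=0$, we have $|g|\le4\sum_{k\ge1}|c_k|$ on $\mathbb R$. Now use $\sinh kx\ge k\sinh x$ and $\sum k^{-2}=\pi^2/6$. ∎

In particular, an agent with a binary signal is identified however erratic his cutoff is. An agent with a constant cutoff is identified whatever his signal is. In neither case does the principal need to know beforehand that the agent is of this kind.

At $v=1$ the bound (3) is below $4\times10^{-7}$. This concerns the Hellinger transform. For payoffs we obtain a weaker bound.

**Corollary 7.** *If $v<\infty$, the costs of misalignment of equivalent agents satisfy $|C(\mu)-\tilde C(\mu)|\le\frac34v\sqrt{a_0a_1}$ for every $\mu$.*

*Proof.* We may assume $v>0$. Put $y=\log(a_1/a_0)$, so that $\min(a_0,a_1e^\ell)=\sqrt{a_0a_1}\,e^{\ell/2}e^{-|\ell+y|/2}$. The Fourier representation of the last factor gives
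$$\mathbb E_0\min(a_0,a_1e^\ell)=\frac{\sqrt{a_0a_1}}{2\pi}\int\frac{e^{ity}M(\frac12+it)}{t^2+\frac14}\,dt.$$
For $|t|\le\pi/(2v)$, inequality (6) yields
$$|\log Q(\tfrac12+it)|\le4\sum_{k\ge1}|c_k|\cosh^2(\pi kt)\le\sum_{k\ge1}\frac{\pi^2}{2v\sinh^2(\pi^2k/(2v))}\le\frac v3.$$
Both transforms have modulus at most one on this line, and $|e^q-1|\le|q|\max(1,|e^q|)$. So $|\tilde M-M|\le v/3$ for these $t$, and $|\tilde M-M|\le2$ for all others. Integrating gives the constant $\frac13+\frac4{\pi^2}<\frac34$. ∎

In Xu's model the principal can garble a maximal signal whose posteriors are $\mu_0^\lambda<\mu_1^\lambda$. She can thus generate any prediction between them, but no others.

**Corollary 8.** *Let $0<\mu_0^\lambda<\mu_1^\lambda<1$. Suppose the agent never chooses action 1 at $\mu_0^\lambda$ and always chooses it at $\mu_1^\lambda$. Then no other agent has the same record on $[\mu_0^\lambda,\mu_1^\lambda]$.*

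*Proof.* Records are nondecreasing in $\mu$, so this part determines the rest. Moreover, $\ell+B$ is bounded. By independence $\ell$ is bounded, so $v=0$. ∎

Identification also survives small errors in the record.

**Corollary 9.** *Suppose the records of a sequence of agents converge, at continuity points, to the record of an identified agent. Then the laws of their signals and biases converge weakly to his.*

*Proof.* The laws of $\ell_n+B_n$ converge in each state, so they are tight. Given $\epsilon<1/2$, conditioning on $\ell_n$ shows that $B_n$ lies with probability at least $1-\epsilon$ in some interval whose length does not depend on $n$. That interval contains any median $m_n$ of $B_n$. Hence $B_n-m_n$ is tight, and $\ell_n+m_n$ is tight in both states.

Choose $a$ so that $|\ell_n+m_n|\le a$ has probability at least $1/2$ in both states. The relation $dP_1=e^xdP_0$ then gives $|m_n|\le a+\log2$. So the signals and biases are tight. Any subsequential limit satisfies $dP_1=e^xdP_0$ and has the limiting record, so it is the identified agent. ∎

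## 5 Limits of Identification

### 5.1 Gaussian Tails

**Proposition 10 (Sharpness).** *For every $v\in(0,\infty)$ there are distinct equivalent agents for whom all four limits in Definition 5 equal $v$, and*
$$|\log\tilde M(\tfrac12)-\log M(\tfrac12)|=\log\coth(\pi^2/v).$$
*Consequently, the supremum of the left side of (3) over equivalent agents with tail variance $v$ is $\exp(-(2\pi^2+o(1))/v)$ as $v\to0$.*

*Proof.* Let $n_m$ be the normal density with mean $m$ and variance $v$. For $0<\epsilon\le\epsilon_v=(1+e^{2\pi^2/v})^{-1}$, the function
$$n_m^\epsilon(x)=n_m(x)\Big[1-\epsilon+\epsilon\,e^{2\pi^2/v}\cos\frac{2\pi(x-m)}v\Big]$$
is nonnegative. A Gaussian integral shows that its transform is that of $n_m$ multiplied by
$$Q_\epsilon(s)=1-\epsilon+\epsilon\cos2\pi s. \tag{7}$$
Since $Q_\epsilon(0)=Q_\epsilon(1)=1$, it is a probability density, and $n^\epsilon_{-v/2}$ is the state-0 density of a signal.

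Give one agent the signal $n_{-v/2}$ and the bias $n_0^\epsilon$. Give the other the signal $n^\epsilon_{-v/2}$ and the bias $n_0$. Periodicity gives (2). At $\epsilon=\epsilon_v$ we have $Q_\epsilon(\frac12)=\tanh(\pi^2/v)$. The last claim follows by comparison with (3). ∎

### 5.2 Probit and Logit Agents

Whether a Gaussian signal is identified depends on the bias that accompanies it.

**Proposition 11.** *If $P_0$ and the law of $B$ are infinitely divisible and $\mathbb E\,e^{|B|/2}<\infty$, the agent is identified.*

*Proof.* The Lévy–Khintchine formula holds on every vertical strip over which the transform is finite (Sato, 1999, Theorem 25.17). Thus $R$ has no zeros on $|\operatorname{Re}s|\le\frac12$. Also $|M(s)|\ge e^{-A(1+|s|^2)}$ on $0\le\operatorname{Re}s\le1$, for some constant $A$.

Take an equivalent agent. The ratio $Q=\tilde M/M$ is continuous on the latter strip and holomorphic inside. Equation (2) and $R(it)\ne0$ give $Q(it)=Q(1+it)$ for all $t$, so $Q$ extends to a periodic entire function. By Proposition 3 and continuation, $R=Q\tilde R$ on $|\operatorname{Re}s|\le\frac12$. Hence $Q$ has no zeros.

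Write $Q=e^q$ with $q$ entire, periodic and real on $\mathbb R$. Since $|\tilde M|\le1$ on $0\le\operatorname{Re}s\le1$, periodicity gives $\operatorname{Re}q(s)\le A'(1+|s|^2)$ everywhere. By the Borel–Carathéodory inequality, $q$ is a polynomial. A periodic polynomial is constant, so $Q\equiv1$. ∎

**Corollary 12.** *An agent with a Gaussian signal and a normal bias is identified. An agent with a Gaussian signal and a logistic bias of scale $b$ is identified if and only if $b<2$.*

*Proof.* Normal and logistic laws are infinitely divisible, and a logistic bias has $\mathbb E\,e^{|B|/2}<\infty$ when $b<2$. Proposition 11 covers these cases. For $b\ge2$, Appendix B shows that $R(it)/Q_\epsilon(it)$ is a characteristic function for small $\epsilon$. By the proof of Proposition 10, $Q_\epsilon M$ is a signal for small $\epsilon$. Then $(Q_\epsilon M,R/Q_\epsilon)$ is a different agent satisfying (2). ∎

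### 5.3 Unrestricted Tails

Call a signal *$\epsilon$-rare* if it takes one fixed value with probability at least $1-\epsilon$ in each state.

**Proposition 13.** *Let $S$ and $S'$ be any two bounded signals, and let $\epsilon>0$. There are equivalent agents such that one observes $S$ and the other observes $S'$, each together with a conditionally independent $\epsilon$-rare signal.*

*Proof.* Let $M_S$ and $M_{S'}$ be the Hellinger transforms. Near zero, define the smooth function
$$\psi(t)=\log\frac{M_S(1+it)\,M_{S'}(it)}{M_S(it)\,M_{S'}(1+it)}.$$
It satisfies $\psi(0)=0$ and $\psi(-t)=\overline{\psi(t)}$. Write $\hat f(t)=\int e^{itx}f(x)dx$. We first construct a real integrable $f$ with $\hat f=\psi$ near zero and
$$\int\frac{1+e^x}{|e^x-1|}\,|f(x)|\,dx\le\epsilon. \tag{8}$$

Let $\chi$ be real, even, smooth, compactly supported and equal to one near zero. For large $T$, define the real function $F_T$ by $\hat F_T(t)=\psi(t/T)\chi(t)$. Then $F_T\to0$ in the Schwartz space as $T\to\infty$. Put $f_T(x)=F_T(x/T)/T$, so that $\hat f_T=\psi$ near zero.

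Fix a real Schwartz function $\kappa$ with $\kappa(0)=1$ and $\hat\kappa=0$ near zero, and set $f=f_T-f_T(0)\kappa$. Then $\hat f=\psi$ near zero and $f(0)=0$. So the left side of (8) is at most a constant times $\|f\|_1+\|f'\|_\infty$, which tends to zero as $T\to\infty$.

Let $\nu_+$ and $\nu_-$ be the positive and negative parts of the measure $f(x)dx/(e^x-1)$. For $\nu=\nu_\pm$, let the signal $Z_\nu$ be a Poisson process on $\mathbb R$ with intensity $\nu$ in state 0 and $e^x\nu$ in state 1. By (8), it is empty with probability at least $1-\epsilon$ in each state. Its Hellinger transform is
$$M_\nu(s)=\exp\int\big(e^{sx}-1-s(e^x-1)\big)\,d\nu,$$
and so
$$\frac{M_\nu(1+it)}{M_\nu(it)}=\exp\int(e^{itx}-1)(e^x-1)\,d\nu.$$
Near zero, this ratio for $\nu_+$ divided by the ratio for $\nu_-$ is $\exp(\hat f(t)-\hat f(0))=e^{\psi(t)}$. Transforms of conditionally independent signals multiply. Hence $(S,Z_{\nu_-})$ and $(S',Z_{\nu_+})$ satisfy statement 2 of Proposition 3. ∎

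Take $S$ uninformative, and let $S'$ report the state with error probability $\epsilon$. Aligning the first agent would leave the principal with almost nothing beyond the prediction. Aligning the second would give her almost perfect decisions. Yet their records are identical.

## 6 Preference Bias and Updating Bias

People may overweight their own evidence relative to an algorithm's (Agarwal, Moehring and Wolitzky, 2025). In the spirit of Grether (1980), replace $\ell$ in (1) by $\gamma\ell$, with an unknown weight $\gamma>0$. An agent is now a triple $(M,R,\gamma)$.

In the Gaussian model the weight is not identified. Let $\ell$ and $B$ be normal with variances $w$ and $w_B$. Then $\gamma\ell+B$ has means $\mathbb EB\mp\gamma w/2$ in the two states, and variance $\gamma^2w+w_B$. Every $\tilde\gamma\in(0,\gamma)$ produces the same record, with $\tilde w=\gamma w/\tilde\gamma$ and $\tilde w_B=w_B+(\gamma-\tilde\gamma)\gamma w$. Finite signals behave differently, even against unrestricted alternatives.

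**Proposition 14.** *Let the agent have an informative finite signal, any bias, and weight $\gamma$.*

1. *The weights of equivalent agents lie in a finite union of sets $\{n/d:n=1,2,\dots\}$ with $d>0$. For each weight there is at most one equivalent agent.*
2. *Suppose the signal is binary. An equivalent agent with weight $\tilde\gamma$ exists if and only if $\tilde\gamma=n\gamma$ for an integer $n\ge1$ and, for some $\tilde B$,*
$$B\overset d=\tilde B+\gamma(X_1+\dots+X_{n-1}). \tag{9}$$
*Here the summands are independent and $X_j$ has transform $M(s+j/n)/M(j/n)$.*

*In particular, with a binary signal, $\gamma$ is the smallest weight consistent with the record. If in addition $B$ is constant or normal, the whole triple is identified.*

*Proof.* Put $N(s)=M(\gamma s)$ and $h=1/\gamma$. Define $\tilde N$ and $\tilde h$ likewise for an equivalent agent. Equivalence means
$$N(\theta h+it)R(it)=\tilde N(\theta\tilde h+it)\tilde R(it),\qquad\theta\in\{0,1\},\ t\in\mathbb R. \tag{10}$$
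Near zero on the imaginary axis, it follows that
$$\tilde N(s+\tilde h)=\rho(s)\tilde N(s),\qquad\text{where }\rho(s)=N(s+h)/N(s). \tag{11}$$
For real $s$, $\rho(s)$ is a weighted average of the values of $e^\ell$, so it lies between two positive constants. Both $\rho$ and $1/\rho$ are holomorphic near the real axis.

Apply Lemma 2 to the transform $\tilde N(\tilde h+\cdot)$ with $F=\rho\tilde N$. Each application extends the interval on which $\tilde N$ is finite by $\tilde h$ to the right. Applying it to $\tilde N$ with $F=\tilde N(\tilde h+\cdot)/\rho$ does the same to the left. So $\tilde N$ is entire and (11) holds throughout the plane. Iterating (11) gives $\tilde N(n\tilde h)\le A^{|n|}$ for some $A$ and all integers $n$. Hence $\tilde\ell$ is bounded.

Therefore $\tilde N$, multiplied by a suitable exponential, is bounded on each of the right and left half-planes. Its zeros satisfy the Blaschke condition $\sum|\operatorname{Re}z|/(1+|z|^2)<\infty$. In particular, they contain no infinite horizontal arithmetic progression.

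The function $N$ is an exponential sum with at least two terms. It has a zero by Hadamard's theorem, and all its zeros lie in a vertical strip. Fix a horizontal line containing zeros of $N$, and let $z$ be the rightmost of the finitely many zeros on it. Let $m_n$ be the order of vanishing of $\tilde N$ at $z+n\tilde h$. By (11),
$$m_{n+1}-m_n=\operatorname{ord}_N(z+n\tilde h+h)-\operatorname{ord}_N(z+n\tilde h).$$
The right side vanishes for large $|n|$. So $m_n$ is eventually constant in each direction, and by the Blaschke condition it is eventually zero.

Sum over $n$. Since $N(z)=0$, some point $z'=z-n\tilde h+h$ is also a zero of $N$. Thus $\tilde\gamma=n/(h+z-z')$. The denominator is positive and takes finitely many values. For uniqueness, take two equivalent agents with the same weight $\tilde\gamma$. Dividing their biases by $\tilde\gamma$ gives equivalent Bayesian agents with bounded signals, who coincide by Proposition 6. This proves part 1.

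For a binary signal, the zeros of $N$ lie on a single vertical line. Hence $z'=z$ and $\tilde\gamma=n\gamma$. Define
$$N^*(s)=\prod_{j=0}^{n-1}\frac{N(s+j\tilde h)}{N(j\tilde h)}.$$
By telescoping, $N^*$ satisfies (11), and $N^*(\tilde h)=1$. So $N^*(s)=M^*(\tilde\gamma s)$ for a bounded signal $M^*$. The signals $M^*$ and $\tilde M$ satisfy statement 2 of Proposition 3, and Proposition 6 gives $\tilde M=M^*$.

With $\tilde N=N^*$, both equations in (10) reduce to $R=\tilde R\,N^*/N$ on the imaginary axis, because the zeros of $N$ are isolated. This is (9), which proves both directions of part 2. Finally, by Cramér's theorem, every independent summand of a normal or constant variable is normal or constant. Each $X_j$ takes exactly two values, so such a bias forces $n=1$. ∎

## 7 Discussion and Future Work

A calibrated prediction can serve as a measuring instrument as well as advice. Under Assumption 1, the response of a Bayesian agent with one sufficiently light tail reveals his signal and the whole distribution of his bias. It therefore reveals how much the principal would gain by aligning him. The customary Gaussian specification sits at the boundary of this result, and it confounds updating bias with noise in a way that finite signals do not.

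Several questions remain. Proposition 3 characterizes the pairs of signals that can be confused under some biases, but we do not have a necessary and sufficient condition for an arbitrary given agent to be identified. We do not know whether the linear bound in Corollary 7 is sharp, and Corollary 9 gives no rate of convergence. Finally, a principal who automates confident cases sees the record only where she delegates. Outside the case of Corollary 8, what this partial record reveals is open.

## Appendix A. Proof of Lemma 2

Write $L=L_-+L_+$ by splitting the measure into its parts on $(-\infty,0]$ and $(0,\infty)$. Then $L_-$ is holomorphic in the right half-plane and $L_+$ in the left. Both are continuous up to the imaginary axis.

The functions $L_+$ and $F-L_-$ agree on the segment $|t|<\delta$ of that axis. By Morera's theorem, they join to form a holomorphic function on $\{\operatorname{Re}s<a,\ |\operatorname{Im}s|<\delta\}$.

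Landau's theorem states that the Laplace transform of a positive measure on a half-line is singular at its abscissa of convergence, if that abscissa is finite (Widder, 1941, Chapter II, Theorem 5b). So $L_+$ converges for all real $s<a$. By the identity theorem it equals $F-L_-$ on $[0,a)$. ∎

## Appendix B. The Logistic Bias with $b\ge2$

A shift of the bias does not affect the claim, so take it to be centered. Its transform and density are
$$R(s)=\frac{\pi bs}{\sin\pi bs},\qquad r(x)=\frac1{4b\cosh^2(x/(2b))}\ge\frac{e^{-|x|/b}}{4b}.$$
We use the first formula to continue $R$ meromorphically. For $0<\epsilon\le\frac14$ put
$$E=R\Big(\frac1{Q_\epsilon}-1\Big),\qquad \eta(x)=\frac1{2\pi}\int e^{-itx}E(it)\,dt.$$
The function $\eta$ is real and even. It suffices to show that $\sup_{x\ge0}e^{x/b}|\eta(x)|\to0$ as $\epsilon\to0$. For small $\epsilon$, the function $r+\eta$ is then nonnegative and integrable. Its Fourier transform is $R(it)/Q_\epsilon(it)$, which equals one at zero.

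If $b>2$, choose $\alpha\in(1/b,2/b)$ with $\alpha<\frac12$. If $b=2$, take $\alpha=\frac34$. Move the contour to $\operatorname{Re}s=\alpha$. This is allowed because $R$ decays exponentially and $|Q_\epsilon|\to\infty$ as $|\operatorname{Im}s|\to\infty$.

On the new line, $|Q_\epsilon|\ge|\sin2\pi\alpha|/4$. Indeed, if $\epsilon\cosh2\pi t\le\frac12$, then $|Q_\epsilon|\ge\frac14$. Otherwise $|\operatorname{Im}Q_\epsilon|=\epsilon|\sin2\pi\alpha\,\sinh2\pi t|\ge|\sin2\pi\alpha|/4$. By dominated convergence, the integral over this line is $o(1)e^{-\alpha x}$, uniformly in $x\ge0$.

The contour crosses the simple pole of $R$ at $1/b$. The residue of $E$ there tends to zero because $Q_\epsilon(1/b)\to1$.

The zeros of $Q_\epsilon$ are simple and lie at $\frac12+\mathbb Z\pm ic$, where $\cosh2\pi c=1/\epsilon-1$. None is crossed if $b>2$. If $b=2$, the two zeros $\frac12\pm ic$ are crossed. At these points $|Q_\epsilon'|=2\pi\epsilon\sinh2\pi c\to2\pi$, while $R\to0$ because $c\to\infty$. So these residues also tend to zero.

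Every crossed pole has real part $1/b$, and thus contributes $o(1)e^{-x/b}$. Since $\alpha>1/b$, the required bound follows. ∎
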